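# A FASTER STRONGLY CONVERGENT ALGORITHM FOR SMOOTH VARIATIONAL INEQUALITIES THAT ARE QUASIMONOTONE ONLY ON THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

*We study variational inequalities in real Hilbert spaces whose mapping is quasimonotone only on the feasible set and has a bounded, $\nu$-Hölder continuous derivative there. We assume that the dual problem is solvable or that the feasible set is bounded. We construct an algorithm that stops at a solution or converges strongly to one. It reaches residual $\varepsilon$ after $O(\varepsilon^{-(2+\nu)/(1+\nu)}\log^2(1/\varepsilon))$ evaluations of the mapping, in every dimension. For a Lipschitz derivative this lowers the known exponent from $2$ to $3/2$. The algorithm uses the smoothness constants but never evaluates the derivative. We also prove two lower bounds for deterministic methods that evaluate the mapping at feasible points. Dual solvability alone permits no exponent below $2$, even for affine mappings. Pseudomonotonicity permits no exponent below $2/(1+2\nu)$, so the monotone exponent $1$ is unattainable when $\nu<1/2$.*

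**Keywords:** Quasimonotone mapping, variational inequality problem, viscosity term, strong convergence, evaluation complexity.

**MSC2020:** 47H05, 47J20, 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F$ maps an open set containing $C$ into $H$. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Its solution set is $S$. The dual solution set is

$$S_D=\{x^*\in C:\ \langle Fx,x-x^*\rangle\ge 0\ \ \forall x\in C\}.$$

With $N_C$ denoting the normal cone, we measure accuracy by the residual

$$r(x)=\inf\{\|Fx+v\|:\ v\in N_C(x)\},\qquad x\in C.$$

It vanishes exactly on $S$ and dominates $\|x-P_C(x-Fx)\|$. We work under three conditions.

**Condition 1.1.** *$F$ is quasimonotone on $C$.*

**Condition 1.2.** *$F$ is Fréchet differentiable at the points of $C$, and there are $L,M>0$ and $\nu\in(0,1]$ such that*

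$$\|F'(x)\|\le L,\qquad \|F'(x)-F'(y)\|\le M\|x-y\|^\nu\qquad\forall x,y\in C.$$

**Condition 1.3.** *$S_D\ne\emptyset$, or $C$ is bounded.*

Convergence of projection methods for quasimonotone VIs has been studied in [12, 20, 21]. Thong [17] obtained strong convergence of an inertial viscosity method, without a rate. He assumes that $S_D\ne\emptyset$, that $F$ is Lipschitz and quasimonotone on all of $H$, and that $F$ is sequentially weakly continuous and has no zero on $C$.

Quasimonotonicity outside $C$ is a substantial restriction. An affine mapping that is quasimonotone on all of $\mathbb R^d$ is monotone [9]. The mapping $F(x_1,x_2)=(-x_2,-x_1)$ is quasimonotone on $[0,1]^2$, but on no neighbourhood of this square.

For Lipschitz mappings with $S_D\neq\emptyset$, the extragradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations [5]. For monotone mappings the optimal exponent is $1$ [6, 22]. When $F'$ is Lipschitz and $S_D\ne\emptyset$, second-order methods take $O(\varepsilon^{-1})$ steps [8, 11]. Each of their steps, however, solves an auxiliary VI that may be nonmonotone, and this cost is not counted. The ellipsoid method of [1] has a bound that grows with the dimension.

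The nonmonotone bounds just mentioned use only $S_D\ne\emptyset$. Likewise, [17] uses quasimonotonicity only to identify weak cluster points. This raises a question: does quasimonotonicity on the feasible set make a VI faster to solve than dual solvability does?

We show that it does for smooth mappings. Under Conditions 1.1–1.3, our algorithm converges strongly and has complexity exponent $(2+\nu)/(1+\nu)$. To our knowledge, this is the first dimension-free first-order bound with an exponent below $2$ for this class. We assume more smoothness than [17], but neither weak continuity nor the absence of zeros. No such improvement is possible for deterministic methods under $S_D\ne\emptyset$ alone, even if $F$ is affine. We also show that some dependence of the exponent on $\nu$ is unavoidable.

The main step is to solve a regularized problem that is not monotone. We add a viscosity term whose weight grows with the distance from the current point $x$. The resulting mapping is strongly monotone on every section of $C$ orthogonal to $Fx$. A single scalar then accounts for all the nonmonotonicity, and bisection finds it.

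Several ingredients are known. Distance-dependent regularization is due to Nesterov [14]. Using a Lipschitz Hessian to speed up a first-order method is familiar from nonconvex minimization [4], and searching over a few bad directions from indefinite quadratic programming [19]. The outer iteration combines inexact proximal cuts [15] with shrinking projections [16], which were applied to nonmonotone VIs in [3].

Section 2 contains the preliminary lemmas. Section 3 presents the algorithm, its analysis and the lower bounds. Section 4 concludes.

## 2. Preliminaries

The metric projection $P_C$ is monotone and nonexpansive. Moreover, $y=P_Cz$ if and only if $y\in C$ and $z-y\in N_C(y)$.

**Definition 2.1.** *The mapping $F$ is* quasimonotone *on $C$ if, for all $x,y\in C$,*

$$\langle Fx,y-x\rangle>0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0 .$$

*It is* pseudomonotone *on $C$ if the conclusion holds whenever $\langle Fx,y-x\rangle\ge0$.*

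**Lemma 2.1.** ([10]) *Let $A:C\to H$ be Lipschitz, with $\langle Ay-Az,y-z\rangle\ge\|y-z\|^2$ on $C$. Then there is a unique $z^*\in C$ with $-Az^*\in N_C(z^*)$, and*

$$\langle Ay+v,y-z^*\rangle\ge\|y-z^*\|^2\qquad\forall y\in C,\ v\in N_C(y).\tag{2}$$

The next lemma is a finite form of an argument of Aussel and Hadjisavvas [2].

**Lemma 2.2.** *Let $F$ be continuous and quasimonotone on $C$, and let $y_0,\dots,y_n\in C$. Suppose that no $z\in\operatorname{conv}\{y_0,\dots,y_n\}$ satisfies $\langle Fy_i,z-y_i\rangle\le0$ for all $i$. Then there are a nonempty index set $I$ and a point $z\in\operatorname{conv}\{y_i:i\in I\}$ with*

$$\langle Fy_i,z-y_i\rangle>0\quad\forall i\in I.$$

*Every such $z$ belongs to $S$.*

*Proof.* The KKM lemma [7] states that closed sets $A_i\subset\operatorname{conv}\{y_0,\dots,y_n\}$ have a common point if $\operatorname{conv}\{y_i:i\in I\}\subset\bigcup_{i\in I}A_i$ for every nonempty $I$. Its contrapositive, applied to the sets defined by $\langle Fy_i,z-y_i\rangle\le0$, gives $I$ and $z$.

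Fix $v\in C$ and put $z_t=z+t(v-z)$. For small $t>0$ and $i\in I$ we have $\langle Fy_i,z_t-y_i\rangle>0$, hence $\langle Fz_t,z_t-y_i\rangle\ge0$. Averaging over $I$ with the weights of $z$ gives $\langle Fz_t,v-z\rangle\ge0$. Now let $t\to0$. □

On open sets the following property is classical [9]. We need it at boundary points, and for sets with empty interior.

**Lemma 2.3.** *Assume Conditions 1.1 and 1.2. Let $x,x+d\in C$ and $\langle Fx,d\rangle<0$. Then*

$$\langle F'(x)w,w\rangle\ge0\quad\text{for all }w\in\operatorname{span}(C-C)\text{ with }\langle Fx,w\rangle=0.$$

*Proof.* The set $C-C$ is convex and symmetric, so after scaling we may write $w=a-a'$ with $a,a'\in C$. For $t\in(0,1)$ put

$$z_t=(1-t)x+\tfrac t3\big(a+a'+(x+d)\big).$$

All four weights are positive. Hence $z_t+\theta w+\theta'd\in C$ when $|\theta|$ and $|\theta'|$ are small. For small $t$ we have $\langle Fz_t,d\rangle<0$, and

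$$w_t=w-\frac{\langle Fz_t,w\rangle}{\langle Fz_t,d\rangle}\,d$$

is orthogonal to $Fz_t$ and tends to $w$ as $t\to0$.

If $\langle F'(z_t)w_t,w_t\rangle<0$, then for small $\theta>0$

$$\langle F(z_t-\theta w_t),w_t\rangle>0>\langle F(z_t+\theta w_t),w_t\rangle,$$

which contradicts quasimonotonicity. Therefore $\langle F'(z_t)w_t,w_t\rangle\ge0$, and we let $t\to0$. □

## 3. Main results

**Algorithm 3.1.**

**Initialization:** *Choose $u_0\in C$. Put $Q_0=H$ and $\delta_0=(L/M)^{1/\nu}$.*

**Iterative Steps:** *Given $u_n$, $Q_n$ and $\delta_n$, proceed as follows.*

**Step 1.** *Put $x_n=P_Cu_n$, $\lambda_n=M\delta_n^\nu$, and*

$$\psi_n(\rho)=3\lambda_n+\min\{\lambda_n\rho/\delta_n,\,2L\},\qquad G_nz=Fz+\psi_n(\|z-x_n\|)(z-x_n).$$

*By the procedure in the proof of Lemma 3.1, find $z_n\in C$ such that*

$$y_n=P_C(z_n-G_nz_n/L)\quad\text{satisfies}\quad 9L\|y_n-z_n\|\le\lambda_n\delta_n.\tag{3}$$

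*Put $g_n=Fy_n-G_nz_n-L(y_n-z_n)$.*

**Step 2.** *If $y_0,\dots,y_n$ satisfy the hypothesis of Lemma 2.2, stop and return a solution $z$ given by that lemma.*

**Step 3.** *Compute $u_{n+1}=P_{Q_{n+1}}u_0$, where*

$$Q_{n+1}=\{z\in Q_n:\ \langle u_n-x_n,z-x_n\rangle\le0,\ \ \langle g_n,z-y_n\rangle\le0\}.$$

*Update*

$$\delta_{n+1}=\begin{cases}\delta_n/2&\text{if }\|y_n-x_n\|\le\delta_n\quad(\text{a short step}),\\ \delta_n&\text{otherwise}\quad(\text{a long step}).\end{cases}$$

*Set $n:=n+1$ and go to **Step 1**.*

**Remark 3.1.** *We count evaluations of $F$ and projections onto $C$. Steps 2 and 3 use neither. They solve finite-dimensional linear and quadratic programs in the stored data. If the algorithm stops in Step 2, the search for $I$ may examine exponentially many subsets. When $S_D\ne\emptyset$, Step 2 can be omitted, and the proofs below are unchanged.*

The key to the analysis is that Step 1 is cheap, although $G_n$ need not be monotone.

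**Lemma 3.1.** *Assume Conditions 1.1 and 1.2, and put*

$$\kappa_n=\frac L{\lambda_n}\ge1,\qquad \Theta_n=2+\kappa_n+\frac{\|Fx_n\|}{\lambda_n\delta_n}.$$

*Then $G_n$ is $8L$-Lipschitz on $C$. Step 1 can be carried out with $O(\kappa_n\log^2\Theta_n)$ evaluations of $F$ at points of $C$ and $O(\kappa_n\log^3\Theta_n)$ projections onto $C$. The implied constants are absolute.*

*Proof.* Replace $C$ by $(C-x_n)/\delta_n$ and $F$ by $z\mapsto F(x_n+\delta_nz)/(\lambda_n\delta_n)$, and drop the index $n$. We may thus assume

$$x=0,\qquad\lambda=\delta=M=1,\qquad L=\kappa\ge1,\qquad\psi(\rho)=3+\min\{\rho,2L\}.$$

Write $c=F0$, $b=\|c\|$, $J=F'(0)$ and $\eta=1/(9L)$, and let $Tz=P_C(z-Gz/L)$. We must find $z\in C$ that passes the test

$$\|z-Tz\|\le\eta.\tag{4}$$

**Claim 1.** $G$ is $8L$-Lipschitz on $C$, and for $y,z\in C$ and $w=y-z$,

$$\langle Gy-Gz,w\rangle\ge\langle Jw,w\rangle+2\|w\|^2.\tag{5}$$

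Along a segment in $C$, the mapping $G$ is continuous and piecewise continuously differentiable. At a point $z$ with $\rho=\|z\|$, apart from finitely many exceptions, its derivative is

$$F'(z)+\psi(\rho)I+\psi'(\rho)\rho^{-1}z\otimes z.$$

The last operator is positive semidefinite and has norm $\rho\psi'(\rho)\le2L$. Since $\psi\le5L$, the sum has norm at most $8L$. Also,

$$\|F'(z)-J\|\le\min\{\rho^\nu,2L\}\le\psi(\rho)-2.$$

Integration along the segment proves the claim.

If $z=0$ passes (4), we are done. Assume from now on that $d=T0=P_C(-c/L)$ satisfies $\|d\|>\eta$. Then $\langle c,d\rangle\le-L\|d\|^2$ and $b>1/9$. Put $\beta=2/\eta^2$ and, for $s\in\mathbb R$,

$$A_sz=Gz+\beta(\langle c,z\rangle-s)c .$$

**Claim 2.** $\langle A_sy-A_sz,y-z\rangle\ge\|y-z\|^2$ for all $y,z\in C$.

Let $w=y-z$, $t=\langle c,w\rangle/\langle c,d\rangle$ and $\sigma=\|td\|$. Then $L\sigma\le|\langle c,w\rangle|/\eta$. Lemma 2.3 applies to $w-td$. Expanding $\langle J(w-td),w-td\rangle\ge0$ gives

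$$\langle Jw,w\rangle\ge-2L\sigma\|w\|-L\sigma^2\ge-\|w\|^2-2L^2\sigma^2\ge-\|w\|^2-\beta\langle c,w\rangle^2 .$$

Together with (5), this proves the claim.

By Lemma 2.1, there is a unique $z(s)\in C$ with $-A_sz(s)\in N_C(z(s))$. Define

$$\phi(s)=\beta(\langle c,z(s)\rangle-s),\qquad s_-=-b\,(2L+b/L),\qquad s_+=1/\beta .$$

**Claim 3.** The function $\phi$ is Lipschitz with constant $\Lambda=\beta(1+\beta b^2)$, and $\phi(s_-)\ge0>\phi(s_+)$. For $s\in[s_-,s_+]$ we have $\|z(s)\|\le\rho_0:=(1-\beta s_-)b$.

Inequality (2) gives

$$\|z(s)-z(s')\|\le\beta b|s-s'|,\qquad \|z(s)\|\le\|A_s0\|=|1-\beta s|\,b.$$

These estimates yield the Lipschitz constant and the bound $\rho_0$. They also give $z(s_+)=0$, so $\phi(s_+)=-1$.

Suppose that $\phi(s_-)<0$, and put $z=z(s_-)$. Then $\langle c,z\rangle<s_-<0$, so $\|z\|>2L+b/L$ and $\psi(\|z\|)\ge2L$. Consequently,

$$\langle A_{s_-}z,z\rangle>\langle Gz,z\rangle\ge-b\|z\|-L\|z\|^2+2L\|z\|^2>0.$$

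This contradicts $-A_{s_-}z\in N_C(z)$, because $0\in C$.

Put $\xi=1/(90\beta b^2)$. The numbers $\beta$, $|s_-|$, $\rho_0$, $\Lambda$ and $1/\xi$ are all bounded by a fixed power of $\Theta$.

**Claim 4.** For $s\in[s_-,s_+]$, a point $\tilde z\in C$ with $\|\tilde z-z(s)\|\le\xi$ can be computed with $O(L\log\Theta)$ evaluations and $O(L\log^2\Theta)$ projections.

We use Tseng's iteration [18] and treat the rank-one term implicitly. Put $\tau=1/(16L)$ and $\zeta=\xi/(96L)$. Given $z\in C$, let $q=z-\tau Gz$ and

$$h(t)=t-\tau\beta\big(\langle c,P_C(q-tc)\rangle-s\big).$$

Since $P_C$ is monotone, $h(t)-t$ is continuous and nondecreasing. Thus $h$ has a unique root $\bar t$, and

$$|\bar t|\le|h(0)|\le\tau\beta(b\|q\|+|s|).$$

Let $\bar v=P_C(q-\bar tc)$. Bisection on $t$ gives $v\in C$ with $\|v-\bar v\|\le\zeta$, without evaluating $F$. The next iterate is

$$z^+=P_C\big(v-\tau(Gv-Gz)\big).$$

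To analyse this step, put $\bar z=\bar v-\tau(G\bar v-Gz)$ and $z^*=z(s)$. Then $(z-\bar z)/\tau\in A_s\bar v+N_C(\bar v)$ and $\|\bar z-\bar v\|\le\frac12\|z-\bar v\|$. By (2),

$$\begin{aligned}\|z-z^*\|^2-\|\bar z-z^*\|^2&=\|z-\bar v\|^2-\|\bar z-\bar v\|^2+2\langle z-\bar z,\bar v-z^*\rangle\\&\ge\tfrac34\|z-\bar v\|^2+\tfrac1{8L}\|\bar v-z^*\|^2\ \ge\ \tfrac1{16L}\|z-z^*\|^2 .\end{aligned}$$

The mapping $I-\tau G$ is $\frac32$-Lipschitz on $C$, so

$$\|z^+-z^*\|\le\Big(1-\frac1{32L}\Big)\|z-z^*\|+\frac32\zeta .$$

Starting from $0$, the error after $k$ steps is at most $e^{-k/(32L)}\rho_0+\xi/2$. Hence $\lceil32L\log(2\rho_0/\xi)\rceil$ steps suffice. All iterates have norm at most $2\rho_0+\xi$. Each bisection on $t$ therefore takes $O(\log\Theta)$ projections.

**Claim 5.** Bisection on $s$ finds a point that passes (4) after $O(\log\Theta)$ applications of Claim 4.

The mapping $T$ is $9$-Lipschitz, and $z(s)=P_C\big(z(s)-(Gz(s)+\phi(s)c)/L\big)$. Since $10\xi\le\eta/2$,

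$$\|\tilde z-T\tilde z\|\le10\xi+\frac{b|\phi(s)|}L\le\frac\eta2+\frac{b|\phi(s)|}L .$$

Thus $\tilde z$ passes (4) whenever $|\phi(s)|\le1/(18b)$.

If $\tilde z$ fails the test, then $|\phi(s)|>1/(18b)$. The computable number $\beta(\langle c,\tilde z\rangle-s)$ differs from $\phi(s)$ by at most $\beta b\xi=1/(90b)$, so it has the same sign.

Starting from $[s_-,s_+]$, we can therefore keep halving an interval that contains a zero of $\phi$, until the test is passed. This happens at the latest when the length of the interval is at most $1/(18b\Lambda)$.

Claims 4 and 5 give the stated bounds. □

Fix $R>0$ such that the closed ball with centre $u_0$ and radius $R$ meets $S_D$ or contains $C$. The algorithm does not use $R$.

**Theorem 3.1.** *Assume Conditions 1.1–1.3.*

(a) *Either Algorithm 3.1 stops at a point of $S$, or $\{u_n\}$ and $\{y_n\}$ converge strongly to some $p\in S$. This limit equals $P_{S_D}u_0$ in each of the following cases:*

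1. *$F$ is pseudomonotone on $C$;*
2. *$\langle Fp,\cdot\rangle$ is not constant on $C$;*
3. *$F$ is defined and quasimonotone on $H$, and $Fp\ne0$.*

(b) *Let $0<\varepsilon\le M\min\{R,\delta_0\}^{1+\nu}$, and put*

$$\mathcal N=\frac{LR}{\varepsilon}\Big(\frac{MR^{1+\nu}}{\varepsilon}\Big)^{1/(1+\nu)},\qquad \ell=\log\Big(2+\frac{\|Fu_0\|+LR}{\varepsilon}\Big).$$

*Within $O(\mathcal N\ell^2)$ evaluations of $F$ and $O(\mathcal N\ell^3)$ projections onto $C$, the algorithm stops at a point of $S$ or produces $y_n\in C$ with $r(y_n)\le\|g_n\|\le\varepsilon$. The implied constants depend only on $\nu$.*

*Proof.* Write $\rho_n=\|y_n-x_n\|$.

**Claim 1.** We have $g_n\in Fy_n+N_C(y_n)$ and

$$\|g_n+\psi_n(\rho_n)(y_n-x_n)\|\le\lambda_n\delta_n.\tag{6}$$

The inclusion follows from the definition of $y_n$. The vector in (6) equals $G_ny_n-G_nz_n-L(y_n-z_n)$. Its norm is at most $9L\|y_n-z_n\|$, so (3) applies.

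**Claim 2.** The iterates are well defined, $\|u_n-u_0\|\le R$, and

$$\|u_k-u_n\|^2\le\|u_k-u_0\|^2-\|u_n-u_0\|^2\qquad(k\ge n).\tag{7}$$

By Claim 1 and the projection property, $Q_{n+1}$ contains

$$D_n=\{z\in C:\ \langle Fy_i,z-y_i\rangle\le0\ \text{ for }i\le n\}.$$

This set contains $S_D$, and it is nonempty if the algorithm passes Step 2. In either case in the definition of $R$, it therefore has a point within distance $R$ of $u_0$. Inequality (7) holds because $u_k\in Q_n$ and $u_n=P_{Q_n}u_0$.

**Claim 3.** On a short step, $\|g_n\|\le5M\delta_n^{1+\nu}$. On a long step, $\|u_{n+1}-u_n\|\ge\rho_n/2>\delta_n/2$.

The first bound follows from (6) and $\psi_n(\delta_n)\le4\lambda_n$.

On a long step, $\lambda_n\delta_n\le\frac13\psi_n(\rho_n)\rho_n$. Hence (6) gives

$$\langle g_n,x_n-y_n\rangle\ge\tfrac23\psi_n(\rho_n)\rho_n^2,\qquad\|g_n\|\le\tfrac43\psi_n(\rho_n)\rho_n .$$

Since $\langle g_n,u_{n+1}-y_n\rangle\le0$, we obtain $\|u_{n+1}-x_n\|\ge\rho_n/2$. The other inequality defining $Q_{n+1}$ gives, on every step,

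$$\|u_{n+1}-u_n\|^2\ge\|u_n-x_n\|^2+\|u_{n+1}-x_n\|^2.\tag{8}$$

This proves the claim. Summing (7) over consecutive indices now yields

$$\sum_{\text{long steps}}\delta_n^2\le4R^2.\tag{9}$$

**Claim 4.** Assertion (a) holds.

If the algorithm stops, Lemma 2.2 applies. Otherwise, Claim 2 shows that $\{u_n\}$ is a Cauchy sequence. Let $p$ be its limit. By (9), there are infinitely many short steps, so $\delta_n\to0$. By (8) and Claim 3, $x_n\to p$ and $y_n\to p$. In particular, $p\in C$.

For $v\in C$ we have $\langle Fy_n,v-y_n\rangle\ge\langle g_n,v-y_n\rangle$. Along the short steps $g_n\to0$, and hence $p\in S$.

Since $S_D\subset Q_n$, we have $\|p-u_0\|\le\|z-u_0\|$ for all $z\in S_D$. It remains to check that $p\in S_D$ in the three cases. In case 1 this is immediate. Fix $y\in C$. In case 2, choose $v\in C$ with $\langle Fp,v-p\rangle>0$ and put $y_t=y+t(v-y)$. In case 3, put $y_t=y+tFp$. For $t\in(0,1)$ we get $\langle Fp,y_t-p\rangle>0$, so $\langle Fy_t,y_t-p\rangle\ge0$. Let $t\to0$.

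**Claim 5.** Assertion (b) holds.

Put $\delta_*=(\varepsilon/(5M))^{1/(1+\nu)}\le\min\{R,\delta_0\}$. Let $n_*$ be the first index at which the algorithm stops or takes a short step with $\delta_n\le\delta_*$. It exists by (9). If the algorithm does not stop at $n_*$, then $\|g_{n_*}\|\le\varepsilon$ by Claim 3.

For $n\le n_*$ we have $\delta_n>\delta_*/2$. Hence

$$\lambda_n\delta_n\ge\frac\varepsilon{20},\qquad\kappa_n\le\kappa_*:=\frac{10L\delta_*}\varepsilon .$$

Also $\|x_n-u_0\|\le R$, so $\|Fx_n\|\le\|Fu_0\|+LR$ and $\log\Theta_n=O(\ell)$.

By (9), at most $16R^2/\delta_*^2$ long steps occur before $n_*$. Along the short steps, $\kappa_n$ grows geometrically with ratio $2^\nu$. Therefore

$$\sum_{n\le n_*}\kappa_n\le\kappa_*\Big(\frac{16R^2}{\delta_*^2}+1+\frac1{1-2^{-\nu}}\Big)=O\Big(\frac{LR^2}{\varepsilon\delta_*}\Big)=O(\mathcal N).$$

Lemma 3.1 completes the proof. □

For $\nu=1$, the bound is $\mathcal N=LM^{1/2}R^2\varepsilon^{-3/2}$. For affine mappings, every $M>0$ is admissible. Taking $\nu=1$ and $M=\varepsilon/R^2$ gives the following result.

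**Corollary 3.1.** *Let $F$ be affine with $\|F'\|\le L$, and assume Conditions 1.1 and 1.3. Given $R$ and $0<\varepsilon\le LR$, a point with residual at most $\varepsilon$ can be found with $O(LR\varepsilon^{-1}\ell^2)$ evaluations.*

Up to the logarithmic factor, this matches the deterministic lower bound for affine monotone problems [22].

**Remark 3.2.** *If $S_D\ne\emptyset$, the bound in Theorem 3.1(b) does not require storing the half-spaces. Omit Step 2, and let $u_{n+1}$ be the projection of $x_n$ onto $\{z:\langle g_n,z-y_n\rangle\le0\}$. For $p\in S_D$,*

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\|u_{n+1}-x_n\|^2 .$$

*This gives (9) and $\|x_n-u_0\|\le2R$, which is all that Claim 5 needs. We do not claim strong convergence for this variant.*

We turn to lower bounds. An *$N$-call method* is a deterministic rule that successively chooses $z_1,\dots,z_N\in H$, receives $P_Cz_i$ and $F(P_Cz_i)$ after each choice, and then chooses $z_{N+1}$. Its output is $\hat x=P_Cz_{N+1}$. Algorithm 3.1, stopped after a fixed number of calls, is of this form.

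**Theorem 3.2.** *Let $H=\ell_2$, $N\ge1$ and $\nu\in(0,1]$, and fix an $N$-call method. For each of the following assertions there is a problem (1) that satisfies it, in which $C$ is a compact subset of the closed unit ball, $0\in C$ and $S_D\ne\emptyset$.*

(a) *$F$ is affine, $\|F'\|\le1$, and $r(\hat x)\ge(N+1)^{-1/2}$. Quasimonotonicity is not asserted here.*

(b) *$F$ is pseudomonotone on $C$, has no zero, and satisfies Condition 1.2 with $L=M=1$. Moreover,*

$$r(\hat x)\ge\frac{c_0}{N^{1/2+\nu}\log^4(N+1)},$$

*where $c_0>0$ is an absolute constant.*

*Proof.* Put $m=N+1$. For $\Delta>0$, let

$$C=\{x\in\mathbb R^{m+1}:\ \Delta\ge x_1\ge\dots\ge x_m\ge x_{m+1}=0\}.$$

We call $F$ a *chain* if, for $x\in C$, the equality $x_j=0$ implies $(Fx)_i=0$ for all $i>j$. We shall use the fact that

$$r(x)\ge\langle-Fx,v\rangle/\|v\|\tag{10}$$

whenever $v\ne0$ and $x+hv\in C$ for some $h>0$.

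**Claim 1.** Every chain can be embedded isometrically in $\ell_2$ so that $\hat x_m=0$.

This is the resisting-oracle argument of [13]. We identify the coordinate vectors with an orthonormal system $e_1,\dots,e_{m+1}$, and extend $F$ by composing it with the orthogonal projection onto their span. After the method chooses $z_j$, select $e_j$ orthogonal to $z_1,\dots,z_j$ and $e_1,\dots,e_{j-1}$. Finally, select $e_{m+1}$ orthogonal to all the preceding vectors.

The coordinates of $z_j$ with index at least $j$ vanish. Setting those coordinates to zero maps $C$ into itself, so they also vanish for $P_Cz_j$. By the chain property, both answers to the $j$th call are determined by $z_j$ and $e_1,\dots,e_j$. The answers are therefore consistent with the final problem. Taking $j=m$ gives $\hat x_m=0$.

The same argument applies after rescaling $C$ and $F$.

**Claim 2.** Assertion (a) holds.

Take $\Delta=1$ and $Fx=-(1,x_1,\dots,x_{m-1},0)$. This is a chain, and $(1,\dots,1,0)\in S_D$. If $x_m=0$, let $j$ be the first index with $x_j<1$. Then $(Fx)_j=-1$, and (10) with $v=e_j$ gives $r(x)\ge1$. Replace $C$ by $\theta C$ and $F$ by $z\mapsto\theta F(z/\theta)$, where $\theta=m^{-1/2}$.

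For (b), take $\Delta=\log(4m)$. Let $\chi$ be the smooth function that equals $0$ on $(-\infty,0]$, equals $1$ on $[2,\infty)$, and whose derivative on $(0,2)$ is a constant multiple of $\exp\big(-1/(u(2-u))\big)$. By symmetry, $\chi(1)=1/2$. Write $q_j=e^{-x_j}$ and

$$\Psi(x,t)=\sum_{j=1}^{m+1}\chi(t-j)q_j .$$

This function is convex in $x$ and nondecreasing in $t$, and $\partial_t\Psi>0$ for $1<t<m+3$. On the open set $\{x_{m+1}<\log2\}$, the equation $\Psi(x,t)=1/2$ therefore defines a smooth function $t(x)$. For $x\in C$ we have $2\le t(x)\le m+2$. Define

$$w_j(x)=\chi(t(x)-j)q_j,\qquad Fx=-\frac{w(x)}{\|w(x)\|}.$$

Then $\sum_jw_j=1/2$ and $w(x)=-\nabla_x\Psi(x,t(x))$.

**Claim 3.** $F$ is a pseudomonotone chain, and $(\Delta,\dots,\Delta,0)\in S_D$.

Suppose that $\langle Fx,y-x\rangle\ge0$. Convexity gives $\Psi(y,t(x))\ge1/2$, so $t(y)\le t(x)$. Thus $\Psi(x,t(y))\le\Psi(y,t(y))$, and convexity gives $\langle Fy,y-x\rangle\ge0$.

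If $x_j=0$, then $\Psi(x,j+1)\ge1/2$. Hence $t(x)\le j+1$, and $w_i=0$ for $i>j$. The last assertion follows from $w\ge0$.

**Claim 4.** If $x\in C$ and $x_m=0$, then $r(x)\ge1/\sqrt2$.

Put $v_j=w_j$ if $x_j<\Delta$, and $v_j=0$ otherwise. We have $v_{m+1}=0$, and $v_j\ge v_{j+1}$ whenever $x_j=x_{j+1}$. Thus $x+hv\in C$ for small $h>0$.

Every discarded coordinate of $w$ is at most $1/(4m)$. Therefore $\sum_jv_j\ge1/4$ and

$$\|w-v\|\le\frac1{4\sqrt m}\le\|v\|.$$

By (10), $r(x)\ge\|v\|/\|w\|\ge1/\sqrt2$.

**Claim 5.** On $C$ we have $\|F'\|\le2$ and $\|F''\|\le B$, where $B=c_1\sqrt m\,\Delta^2$ and $c_1\ge1$ is absolute.

Put $t=t(x)$, $\pi_j=\chi'(t-j)q_j$, $a=\sum_j\pi_j$ and $b=\pi/a$. Choose $k\in\{1,\dots,m+1\}$ with $t-k\in[\frac12,\frac32]$. Then

$$a\ge\chi'(\tfrac12)q_k\ge\frac{\chi'(\frac12)}{4m}.$$

For $j\le k$, the ordering of the coordinates gives $w_j\le q_k$. For $j>k$, we have $t-j\le\frac12$, so $\chi(t-j)\le\chi'(t-j)$ and $w_j\le a$. Hence $\max_jw_j=O(a)$ and $\|w\|^2=O(a)$. Implicit differentiation gives $\nabla t=w/a$, so

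$$\|\nabla t\|=O(\sqrt m).\tag{11}$$

On $(0,2)$, put $y=1/(u(2-u))$. Then $|\chi''(u)|\le2y^2\chi'(u)$. Separating the cases $y\le2\Delta$ and $y>2\Delta$ gives $|\chi''|=O(\Delta^2\chi'+1/m)$. At most two of the numbers $\chi''(t-j)$ are nonzero, and $q_j\le1$. Consequently,

$$\sum_j|\chi''(t-j)|q_j=O(\Delta^2a).\tag{12}$$

For a unit vector $h$,

$$(\pi'h)_j=-\pi_jh_j+\chi''(t-j)q_j\langle\nabla t,h\rangle .$$

Thus (11) and (12) give

$$\|b'h\|\le\frac2a\sum_j|(\pi'h)_j|=O(\sqrt m\,\Delta^2).$$

Finally,

$$w'h=-(w_jh_j)_j+\langle w,h\rangle b,\qquad\|b\|\le1 .$$

It follows that $\|w'\|\le2\|w\|$ and $\|w''\|\le(4+\|b'\|)\|w\|$. The first and second derivatives of $w\mapsto w/\|w\|$ have norms at most $1/\|w\|$ and $3/\|w\|^2$. The chain rule gives $\|F'\|\le2$ and $\|F''\|\le16+\|b'\|$, which proves the claim.

By Claim 5, for $x,y\in C$,

$$\|F'(x)-F'(y)\|\le\min\{4,B\|x-y\|\}\le4B^\nu\|x-y\|^\nu .$$

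Put $\theta=1/(\Delta\sqrt m)$ and $\sigma=\theta^{1+\nu}/(4B^\nu)$. Replace $C$ by $\theta C$ and $F$ by $z\mapsto\sigma F(z/\theta)$. The new set lies in the unit ball, and Condition 1.2 holds with $L=M=1$. Claims 1 and 4 give

$$r(\hat x)\ge\frac\sigma{\sqrt2}=\frac{m^{-1/2-\nu}\Delta^{-1-3\nu}}{4\sqrt2\,c_1^\nu}.$$

This proves (b). □

## 4. Conclusions

For mappings with a bounded, Hölder continuous derivative, quasimonotonicity on the feasible set gives a strictly better complexity exponent than dual solvability alone. Under Conditions 1.1–1.3, the optimal exponent for deterministic methods with feasible evaluations lies between

$$\max\Big\{1,\frac2{1+2\nu}\Big\}\qquad\text{and}\qquad\frac{2+\nu}{1+\nu}.$$

Both bounds tend to $2$ as $\nu\to0$, and for affine mappings the exponent is exactly $1$. We have not closed the gap for nonlinear mappings. In particular, for a Lipschitz derivative the optimal exponent is only located in $[1,3/2]$. Unlike the method of [17], Algorithm 3.1 needs bounds on the smoothness constants, and it uses a fixed anchor in place of a general contraction.
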